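# A Short Proof of the Frahm–Memmel Dominance Theorem for Minimum-Variance Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Frahm and Memmel (2010) show that two shrinkage estimators for the minimum-variance portfolio have a smaller expected portfolio variance than the traditional estimator. They assume $d\ge4$ assets and $n\ge d+2$ independent, identically normally distributed return vectors. Their result rests on a Stein-type theorem for a normal vector with a Wishart-distributed precision matrix. This note proves that theorem in its full generality by replacing the Wishart matrix with a single central $\chi^2$ variable. What remains is one integration by parts and the Cauchy–Schwarz inequality. The portfolio results are then derived without any of the original lemmas.

**JEL classification:** C13, G11.

**Keywords:** James–Stein estimation, Minimum-variance portfolio, Random regressors, Stein's identity, Wishart distribution.

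## 1 Motivation

An investor who computes the minimum-variance portfolio (MVP) from a sample covariance matrix pays for the estimation error with additional variance. Frahm and Memmel (2010) prove that, for Gaussian returns and at least four assets, a suitable shrinkage towards any fixed portfolio lowers the expected cost. Their central result is their Theorem 1. It concerns a vector $X$ with $X\mid W\sim\mathcal N_q(\omega,W^{-1})$, where $W$ is a Wishart matrix whose unknown parameter $\Omega$ defines the loss.

The same problem arises in linear regression with Gaussian regressors, where it goes back to Stein (1960). Baranchik (1973, Theorem 1) proves the regression form of the dominance statement, with the same range of shrinkage constants. Takada (1979) gives a family of dominating estimators, and Zidek (1978) derives unbiased risk estimators by means of zonal polynomials. Spiess (2017) uses Baranchik's theorem by citation, whereas Dicker (2012) and Bodnar et al. (2014) study related estimators mainly in high dimensions.

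The difficulty is that the estimator measures distance by $W$, while the loss measures it by $\Omega$. Conditioning on $W$ does not settle the matter, since dominance can fail for a fixed design (Huber and Leeb, 2013). The earlier proofs known to me therefore evaluate the risk through noncentral $\chi^2$ moments or series expansions.¹ The present proof differs in three respects:

- (i) it conditions on a *scalar* rather than on $W$,
- (ii) it needs no noncentral distributions, series or Wishart moment identities, and
- (iii) it shows why the classical James–Stein constants still work.

**ad i.** The matrix $W$ enters the estimator through one quadratic form only. Lemma 1 writes this form as a $\chi^2$ variable $S$ times a non-random quadratic form $Q$ of the standardized observation. Given $S$, that observation is spherically normal.

**ad ii.** Frahm and Memmel use two lemmas on inverse moments of noncentral $\chi^2$ variables. They also import three theorems and a differentiation rule from Judge and Bock (1978), including a formula for expectations that involve the trace of an inverse Wishart matrix. Here the only imported fact about Wishart matrices is their density.

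**ad iii.** By the Cauchy–Schwarz inequality, $Q(y)\ge\|y\|^2$. The mismatch between $W$ and $\Omega$ thus only reduces the quadratic cost of shrinking relative to its linear benefit.

Several ingredients are borrowed. The integration by parts is that of Stein (1981), and shrinkage in normal scale mixtures is treated by Strawderman (1974). The proof of Lemma 1 begins with the familiar conjugacy of the Wishart and normal distributions. Viewing the MVP as a regression coefficient is due to Kempf and Memmel (2006). The reflection argument for the positive-part estimator is classical (Lehmann and Casella, 1998, Ch. 5). Related stochastic representations of sample portfolio weights are given by Bodnar et al. (2019) and Kan et al. (2024).

The contribution of this note is Lemma 1, which I have not seen elsewhere, and the resulting proof of Theorem 1. As a by-product it proves a monotonicity property that Frahm and Memmel state without proof.

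¹ I rely on Spiess (2017) for the statement of Baranchik's theorem. The full texts of Stein (1960), Baranchik (1973), Zidek (1978) and Takada (1979) were not available to me, so my account of their methods is from memory. The detailed comparison under ad ii. refers to Frahm and Memmel (2010).

## 2 Preliminaries

### 2.1 Notation and Assumptions

The portfolio results in Section 3 require the following assumptions.

- **A1.** The return vectors $R_1,\dots,R_n$ are independent and $\mathcal N_d(\mu,\Sigma)$-distributed, with $\mu$ and the positive-definite matrix $\Sigma$ unknown.
- **A2.** $d\ge4$.
- **A3.** $n\ge d+2$.

A portfolio is a vector $v\in\mathbb R^d$ with $v'\mathbf 1=1$. The MVP $w$ minimizes $v'\Sigma v$ over all portfolios. Its variance is denoted by $\sigma^2$, and it satisfies $\Sigma w=\sigma^2\mathbf 1$. The traditional estimator $\hat w_{\mathrm T}$ minimizes $v'\hat\Sigma v$, where
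$$
\hat\Sigma=\frac1n\sum_{t=1}^n(R_t-\bar R)(R_t-\bar R)',
$$
and $\hat\sigma_{\mathrm T}^2$ is the minimal value.

The Wishart distribution $W_q(\Psi,\nu)$ is the law of $V=\sum_{i=1}^\nu Z_iZ_i'$ for independent $Z_i\sim\mathcal N_q(\mathbf 0,\Psi)$. By definition, $y'Vy\sim(y'\Psi y)\,\chi^2_\nu$ for every fixed $y$. If $\nu\ge q$ and $\Psi$ is positive definite, $V$ has the density
$$
C_{q,\nu}\,(\det\Psi)^{-\nu/2}(\det v)^{(\nu-q-1)/2}\exp\left\{-\tfrac12\operatorname{tr}(\Psi^{-1}v)\right\}\tag{1}
$$
on the positive-definite matrices $v$, where $C_{q,\nu}$ does not depend on $\Psi$ (Muirhead, 1982, Theorem 3.2.1).

Finally, a $\chi^2_k$ variable has mean $k$ and second moment $k(k+2)$. For $k\ge3$ its reciprocal has mean $1/(k-2)$.

### 2.2 Important Theorems

The first result removes the random matrix from the problem.

**Lemma 1**

*Let $V\sim W_q(I_q,m)$ with $m\ge q$, and let $Y\mid V\sim\mathcal N_q(\theta,V^{-1})$. Put*
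$$
Q(y):=\|y\|^2+\left\{\|\theta\|^2\|y\|^2-(\theta'y)^2\right\}\ \ge\ \|y\|^2
\qquad\text{and}\qquad
S:=\frac{Y'VY}{Q(Y)}\,.
$$
*Then $S\sim\chi^2_{m-q+1}$ and $Y\mid S\sim\mathcal N_q(\theta,I_q/S)$.*

All proofs are collected in the appendix.

It is well known that $Y$ is $t$-distributed and hence a scale mixture of normal vectors. The point of the lemma is that the mixing variable can be chosen so that $Y'VY=S\,Q(Y)$. Both $S$ and $Q$ depend on the unknown $\theta$, which is harmless because they occur only in the analysis.

The next statement is Theorem 1 of Frahm and Memmel (2010), who require $k\ge2$.

**Theorem 1**

*Let $q\ge3$, $m\ge q+2$ and $k\ge1$. Suppose that $W\sim W_q(\Omega,m)$ with $\Omega$ positive definite, that $X\mid W\sim\mathcal N_q(\omega,W^{-1})$, and that $\chi^2\sim\chi_k^2$ is independent of $(W,X)$. Fix $x\in\mathbb R^q$ and define*
$$
X_c:=x+\left(1-\frac{c\,\chi^2}{(X-x)'W(X-x)}\right)(X-x).
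$$
*If $0<c<2(q-2)/(k+2)$, then for every $\omega$ and $\Omega$*
$$
\mathrm E\{(X_c-\omega)'\Omega(X_c-\omega)\}<\mathrm E\{(X-\omega)'\Omega(X-\omega)\}=\frac{q}{m-q-1}\,.
$$
*If $x=\omega$, the left-hand side has the unique minimizer $c=(q-2)/(k+2)$.*

### 2.3 Out-of-Sample Variance

Since $\Sigma w=\sigma^2\mathbf 1$, every portfolio satisfies $v'\Sigma v=\sigma^2+(v-w)'\Sigma(v-w)$. Its relative loss is
$$
\tau(v):=\frac{v'\Sigma v-\sigma^2}{\sigma^2}=\frac{(v-w)'\Sigma(v-w)}{\sigma^2}\,.
$$
As in Frahm and Memmel (2010), an estimator $\hat v$ is judged by $\mathrm E\,\tau(\hat v)$. This is equivalent to judging it by $\mathrm E(\hat v'\Sigma\hat v)$, the expected variance of its future return given the data.

## 3 The Dominant Estimators

Fix a reference portfolio $w_{\mathrm R}$. Write $\tau_{\mathrm R}:=\tau(w_{\mathrm R})$ and
$$
\hat\tau_{\mathrm R}:=\frac{w_{\mathrm R}'\hat\Sigma w_{\mathrm R}-\hat\sigma_{\mathrm T}^2}{\hat\sigma_{\mathrm T}^2}\,,\qquad
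\kappa_{\mathrm S}:=\frac{d-3}{n-d+2}\cdot\frac1{\hat\tau_{\mathrm R}}\,,\qquad
\kappa_{\mathrm M}:=\min\{\kappa_{\mathrm S},1\}.
$$
The simple and the modified shrinkage estimator of Frahm and Memmel are
$$
\hat w_{\mathrm S}:=\kappa_{\mathrm S}w_{\mathrm R}+(1-\kappa_{\mathrm S})\hat w_{\mathrm T}
\qquad\text{and}\qquad
\hat w_{\mathrm M}:=\kappa_{\mathrm M}w_{\mathrm R}+(1-\kappa_{\mathrm M})\hat w_{\mathrm T}\,.
$$
Let $\tau_{\mathrm T}$, $\tau_{\mathrm S}$ and $\tau_{\mathrm M}$ be the relative losses of the three estimators. The following two statements are their Theorem 2 and the dominance assertion of their Theorem 4.

**Theorem 2**

*If **A1** to **A3** hold, then $\mathrm E(\tau_{\mathrm S})<\mathrm E(\tau_{\mathrm T})=(d-1)/(n-d-1)$ for every reference portfolio.*

**Theorem 3**

*If **A1** to **A3** hold, then $\mathrm E(\tau_{\mathrm M})<\mathrm E(\tau_{\mathrm S})$ for every reference portfolio.*

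Frahm and Memmel also remark that a worse reference portfolio always leads to a larger value of $\mathrm E(\tau_{\mathrm S})$. Lemma 1 yields a formula from which this follows. It is not needed for the preceding theorems.

**Theorem 4**

*Assume **A1** to **A3**. Let $S\sim\chi^2_{n-d+1}$, $U\sim\chi^2_{d-2}$ and $\xi_1\sim\mathcal N(0,1)$ be independent, and put $\alpha:=(\sqrt{\tau_{\mathrm R}S}+\xi_1)^2+U$ and $\beta:=\tau_{\mathrm R}U$. Then*
$$
\mathrm E(\tau_{\mathrm S})=\frac{d-1}{n-d-1}-\frac{(d-3)^2(n-d)}{n-d+2}\cdot\mathrm E\left\{\frac{\alpha+2\beta}{S(\alpha+\beta)^2}\right\}.\tag{2}
$$
*For fixed $n$ and $d$, this expression is strictly increasing in $\tau_{\mathrm R}$.*

For $\tau_{\mathrm R}=0$ the last expectation equals $1/\{(n-d-1)(d-3)\}$, so (2) reproduces the value reported by Frahm and Memmel for that case.

## 4 Conclusion

The dominance theorem involves the Wishart matrix only through the joint distribution of $Y$ and $Y'VY$. A single mixing variable describes this distribution. Given that variable, the usual James–Stein argument applies, with $\|y\|^2$ in the denominator replaced by a quadratic form that is at least as large. The condition $q\ge3$ plays its classical role, and $m\ge q+2$ serves only to make the risks finite.

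## Appendix

### Proof of Lemma 1

Write $u:=y-\theta$ and $h:=1+\|u\|^2$. Let $\Psi:=(I_q+uu')^{-1}=I_q-uu'/h$, so that $\det\Psi=1/h$. All constants of proportionality below depend only on $q$ and $m$.

By (1), the joint density of $(V,Y)$ is proportional to
$$
(\det v)^{(m-q-1)/2}e^{-\operatorname{tr}(v)/2}\cdot(\det v)^{1/2}e^{-u'vu/2}
=(\det v)^{(m-q)/2}\exp\left\{-\tfrac12\operatorname{tr}(\Psi^{-1}v)\right\}.
$$
Comparing this with (1) for $\nu=m+1$ shows that $V\mid Y=y\sim W_q(\Psi,m+1)$ and that the density of $Y$ is proportional to $h^{-(m+1)/2}$.

The pairs $(y,u)$ and $(y,\theta)$ have the same Gram determinant, so
$$
h\cdot y'\Psi y=\|y\|^2+\left\{\|u\|^2\|y\|^2-(u'y)^2\right\}=Q(y).
$$
Hence, given $Y=y\ne\mathbf 0$, the variable $S=y'Vy/Q(y)$ is distributed as $\chi^2_{m+1}/h$. Its conditional density is proportional to $h^{(m+1)/2}s^{(m-1)/2}e^{-hs/2}$.

On multiplying by the density of $Y$, the powers of $h$ cancel. The joint density of $(S,Y)$ is therefore proportional to
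$$
s^{(m-1)/2}e^{-hs/2}=s^{(m-q-1)/2}e^{-s/2}\cdot s^{q/2}e^{-s\|y-\theta\|^2/2}.
$$
Up to constants, the two factors are the densities of $\chi^2_{m-q+1}$ and $\mathcal N_q(\theta,I_q/s)$. Q.E.D.

### Proof of Theorem 1

Put $Y:=\Omega^{1/2}(X-x)$, $\theta:=\Omega^{1/2}(\omega-x)$ and $V:=\Omega^{-1/2}W\Omega^{-1/2}$. Lemma 1 applies, and
$$
T:=(X-x)'W(X-x)=Y'VY=S\,Q(Y).
$$
The losses of $X$ and $X_c$ are $\|Y-\theta\|^2$ and $\|Y-\theta-c\chi^2Y/T\|^2$. The first has mean $q\,\mathrm E(1/S)=q/(m-q-1)$. Since $Q(y)\ge\|y\|^2$,
$$
a:=\mathrm E\left\{\frac{Q(Y)}{T^2}\right\}\ \ge\ b:=\mathrm E\left\{\frac{\|Y\|^2}{T^2}\right\}>0 .
$$

These numbers are finite. Given $S$, the vector $\sqrt S\,Y$ is normal with covariance matrix $I_q$, so its density is at most 1. Because $q\ge3$,
$$
a\le\mathrm E\left\{\frac1S\cdot\frac1{\|\sqrt S\,Y\|^2}\right\}\le\mathrm E\left(\frac1S\right)\left(1+\int_{\|z\|\le1}\frac{dz}{\|z\|^2}\right)<\infty .
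$$
Thus $Y-\theta$ and $Y/T$ are square integrable.

Since $Q$ is a quadratic form, $y'\nabla Q(y)=2Q(y)$. The vector field $y/Q(y)$ therefore has divergence $(q-2)/Q(y)$. Integration by parts against the density of $\mathcal N_q(\theta,I_q/S)$ gives
$$
\mathrm E\left\{\frac{(Y-\theta)'Y}{Q(Y)}\,\Big|\,S\right\}=\frac{q-2}{S}\cdot\mathrm E\left\{\frac1{Q(Y)}\,\Big|\,S\right\}.
$$
To justify this, integrate over $\varepsilon\le\|y\|\le1/\varepsilon$ and let $\varepsilon\to0$. The field has norm at most $1/\|y\|$, so the inner boundary term is $O(\varepsilon^{q-2})$. The outer one vanishes by Gaussian decay.

Dividing by $S$ and taking expectations yields $\mathrm E\{(Y-\theta)'Y/T\}=(q-2)\,a$. As $\chi^2$ is independent of $(Y,T)$, the risk of $X$ minus the risk of $X_c$ equals
$$
2ck(q-2)\,a-c^2k(k+2)\,b\ \ge\ ck\left\{2(q-2)-c(k+2)\right\}a .\tag{3}
$$
The right-hand side is positive for $0<c<2(q-2)/(k+2)$.

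If $x=\omega$, then $\theta=\mathbf 0$ and $a=b$. In this case (3) is an equality, and the gain has the unique maximizer $c=(q-2)/(k+2)$. Q.E.D.

### Proof of Theorem 2

Let $q:=d-1$, $m:=n-1$ and $k:=n-d$. Choose a $d\times q$ matrix $B$ with $B'\mathbf 1=\mathbf 0$ and $B'\Sigma B=\sigma^2I_q$. Every portfolio has a unique representation $v=w_{\mathrm R}+By$. Let $\theta$ and $Y$ be the coordinates of $w$ and $\hat w_{\mathrm T}$. Then $\tau(v)=\|y-\theta\|^2$, and in particular $\tau_{\mathrm R}=\|\theta\|^2$.

Take an $m\times n$ matrix $H$ whose rows are orthonormal and orthogonal to the vector of ones, and put $Z:=H\,[R_1\ \cdots\ R_n]'$. The rows of $Z$ are independent $\mathcal N_d(\mathbf 0,\Sigma)$ vectors, and $Z'Z=n\hat\Sigma$. Since $B'\Sigma w=\sigma^2B'\mathbf 1=\mathbf 0$, all entries of $G:=-ZB/\sigma$ and $e:=Zw/\sigma$ are independent and standard normal. Moreover,
$$
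n\,v'\hat\Sigma v/\sigma^2=\|e-G(y-\theta)\|^2 .
$$

Minimizing over $y$ is a least-squares problem. With $V:=G'G\sim W_q(I_q,m)$ and $\chi^2:=\|e-GV^{-1}G'e\|^2$, it gives
$$
Y=\theta+V^{-1}G'e
\qquad\text{and}\qquad
n\,v'\hat\Sigma v/\sigma^2=\chi^2+(y-Y)'V(y-Y).\tag{4}
$$
Given $G$, the projections of $e$ onto the column space of $G$ and onto its $k$-dimensional orthogonal complement are independent. Hence $Y\mid V\sim\mathcal N_q(\theta,V^{-1})$, and $\chi^2\sim\chi^2_k$ is independent of $(V,Y)$.

Evaluating (4) at $y=Y$ and $y=\mathbf 0$ shows that $\hat\tau_{\mathrm R}=Y'VY/\chi^2$. So $\hat w_{\mathrm S}$ has the coordinates
$$
(1-\kappa_{\mathrm S})Y=\left(1-\frac{c\,\chi^2}{Y'VY}\right)Y,\qquad c=\frac{q-2}{k+2}\,.
$$
Assumptions **A2** and **A3** say that $q\ge3$ and $m\ge q+2$. The claim now follows from Theorem 1 with $\Omega=I_q$, $\omega=\theta$ and $x=\mathbf 0$. Q.E.D.

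### Proof of Theorem 3

Keep the preceding notation and put $\rho:=\max\{\kappa_{\mathrm S}-1,0\}$. The two estimators agree if $\rho=0$. Otherwise $\hat w_{\mathrm S}$ and $\hat w_{\mathrm M}$ have the coordinates $-\rho Y$ and $\mathbf 0$. In either case,
$$
\tau_{\mathrm S}-\tau_{\mathrm M}=\rho^2\|Y\|^2+2\rho\,\theta'Y .
$$
Both terms are integrable because $\rho\le c\chi^2/T$ and $b<\infty$. The first has positive mean, since $\chi^2$ is unbounded and independent of $T$.

Given $(S,\chi^2)$, the weight $\kappa_{\mathrm S}=c\chi^2/\{S\,Q(Y)\}$ is an even function of $Y$, and so is $\rho$. By Lemma 1, the conditional density of $Y$ at $y$ is $e^{2S\theta'y}$ times its value at $-y$. Pairing $y$ with $-y$ gives $\mathrm E(\rho\,\theta'Y)\ge0$. Q.E.D.

### Proof of Theorem 4

Choose $B$ such that $\theta=(\sqrt{\tau_{\mathrm R}},0,\dots,0)'$. By Lemma 1, $\xi:=\sqrt S\,(Y-\theta)$ is standard normal and independent of $S\sim\chi^2_{n-d+1}$. With $U:=\xi_2^2+\dots+\xi_q^2$ one obtains $S\|Y\|^2=\alpha$ and $T=S\,Q(Y)=\alpha+\beta$.

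For $c=(q-2)/(k+2)$, the left-hand side of (3) equals $ck(q-2)(2a-b)$, where
$$
2a-b=\mathrm E\left\{\frac{f(\alpha,\beta)}S\right\},\qquad f(\alpha,\beta):=\frac{\alpha+2\beta}{(\alpha+\beta)^2}\,.
$$
This proves (2).

The partial derivatives of $f$ are $-(\alpha+3\beta)/(\alpha+\beta)^3$ and $-2\beta/(\alpha+\beta)^3$. Hence $f$ is strictly decreasing in each argument on $\alpha>0$, $\beta\ge0$.

Given $(S,U)$, the number $\beta$ increases strictly with $\tau_{\mathrm R}$, and $\alpha$ increases stochastically. To see the latter, let $\phi$ be the standard normal density. For $r,t\ge0$, the derivative of $\mathrm P(|r+\xi_1|\le t)$ with respect to $r$ is $\phi(t+r)-\phi(t-r)\le0$. It follows that the finite expectation $2a-b$ is strictly decreasing in $\tau_{\mathrm R}$. Q.E.D.
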